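# An upper bound of 0.865 for the Euclidean TSP constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

By the Beardwood–Halton–Hammersley theorem, the shortest tour through $n$ independent uniform points of the unit square has length asymptotic to $\beta_2\sqrt n$. Yu and Carlsson obtained $\beta_2<0.90304$, and Dong and Cao recently lowered this to $0.8810$, both by computer-aided integration. We prove that $\beta_2<0.865$. Our tour runs along horizontal strips separated by narrower ones. The points of the narrow strips are grouped into clusters, and each cluster is served from its nearer side. The numerical part of the proof can be checked with a pocket calculator.

## 1 Introduction

Write $TSP(X)$ for the length of a shortest closed tour through a finite planar set $X$. Its growth on random input was determined by Beardwood, Halton and Hammersley [3].

**Theorem 1** ([3]). *There is a constant $\beta_2$ such that, if $X_1,X_2,\dots$ are independent and uniform in $[0,1]^2$, then almost surely*

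$$\lim_{n\to\infty}\frac{TSP(X_1,\dots,X_n)}{\sqrt n}=\beta_2 .$$

Experiments suggest $\beta_2\approx0.7124$ [2], but the proved bounds are far from this value. The original ones were $0.625\le\beta_2\le0.92117$, after a numerical correction by Steinerberger [9]. The lower bound was raised to $0.6277$ by Gaudio and Jaillet [6] and to $0.6421$ by Dong and Cao [4].

Steinerberger [9] gave the first, very small, improvement of the upper bound. Yu and Carlsson [10] reached $0.90304$ in their preprint. The journal version states $0.9038$, which Gaudio and Guan [5] reduced to $0.90367$. The best bound known to us is $\beta_2\le0.8810$, due to Dong and Cao [4]. They also report $0.8749$ as a confidence bound obtained by random sampling.

The purpose of this paper is to prove

$$\beta_2<0.865 .$$

The proof uses no sampling and none of the earlier computations. Section 2 builds the tour, Section 3 collects the distributions and inequalities we need, and Section 4 estimates the length.

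## 2 Approaches for the upper bound

### 2.1 Prior work and preliminaries

We use the standard Poisson form of Theorem 1 [3, 8]. If $\mathcal P$ is a planar Poisson process of intensity $\lambda$, then

$$\lim_{\ell\to\infty}\ell^{-2}\,\mathbb E\,TSP(\mathcal P\cap[0,\ell]^2)=\beta_2\sqrt\lambda .\tag{1}$$

All the upper bounds above descend from the construction of [3], which cuts the plane into horizontal strips and visits each strip from left to right. Steinerberger [9] shortened this path by exchanging two consecutive points, a move called a zigzag. Yu and Carlsson [10] and Dong and Cao [4] reorder blocks of four and five steps, which leads to integrals in nine and eleven dimensions. Gaudio and Guan [5] also let a point near a boundary be served from the neighboring strip.

We take the strips from [3], the zigzag from [9], and the idea of serving points across a boundary from [5]. The new step is to move whole clusters, using a rule that is linear in the heights of the points. Horizontal and vertical randomness then separate, and a few moments of each are enough.

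Throughout, $r(x,y)=\sqrt{x^2+y^2}$, and a point $A$ has abscissa $x_A$ and height $y_A$. The letters $Z,Z'$ denote independent exponential variables of mean 1. The letters $P,Q,R$, with any decorations, denote uniform variables on $[-\frac12,\frac12]$.

### 2.2 Core strips and shared strips

Let $h=8/9$ and $\lambda=1/(2h)=9/16$. The *core strips* are the sets $\{|y-3hk|\le h\}$, $k\in\mathbb Z$. Between them lie the *shared strips*, of height $h$.

The abscissas of the points form a Poisson process of rate $1$ in a core strip and of rate $1/2$ in a shared strip. Heights are independent and uniform, and different strips are independent. An *edge* is a segment $AB$, with $x_A<x_B$, joining consecutive points of a core strip.

**Definition 1.** Read a shared strip from left to right and form *clusters* as follows. The first point of a cluster is *linked* to the next point if their abscissas differ by at most $1.3$. Every later point of the cluster is linked to the next if the difference is at most $1$. When no link is made, the next point starts a new cluster.

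A gap larger than $1.3$ always ends a cluster, so this is well defined on the whole line. Denote the first and last points of a cluster by $F$ and $L$. Its *center* is $(x_F+x_L)/2$ and its *half-width* is $u=(x_L-x_F)/2$. It has *type 1* if it is a single point and *type 2* otherwise.

**Definition 2.** The path of a core strip is obtained from its edges in three steps.

1. The center of a cluster lies in the horizontal range of one edge $AB$ in each adjacent core strip. Assign the cluster to the one of these two edges for which $|y_F-y_A|+|y_L-y_B|$ is smaller.
2. Let $C_1,\dots,C_m$ be the clusters assigned to $AB$, ordered by their centers. Replace $AB$ by the path from $A$ through $C_1,\dots,C_m$ to $B$, following the links of each cluster from left to right.
3. Consider the maximal runs of consecutive edges that cross the midline of the core strip. Cut each run, from its left end, into triples of edges and a remainder of at most two edges. If no cluster was assigned to a triple $A_0A_1A_2A_3$, replace it by the zigzag $A_0A_2A_1A_3$ whenever this is shorter.

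Charge the length of each piece in step 2 to the left endpoint of its edge, and credit each saving in step 3 to $A_0$. Let $\Lambda$ be the expected net charge per unit length of one core strip.

**Lemma 1.** $\beta_2\le\Lambda/2$.

**Proof.** There are $\ell/(3h)+O(1)$ core strips within distance $h$ of $[0,\ell]^2$. In each, keep the pieces whose edges begin in $[0,\ell]$, together with the zigzags of triples that are kept entirely. A zigzag saves at most $4h$, so this path has expected length $\Lambda\ell+O(1)$. Joining the paths alternately on the right and the left, and closing up, costs $O(\ell)$ in expectation.

The size and width of a cluster and the length of an edge have exponential tails. Hence the expected number of missed points of the square is $O(1)$ per strip, and $O(\ell)$ in all. Any $m$ points of the square have a tour of length $O(\ell\sqrt m)$, so the missed points can be added at expected cost $O(\ell^{3/2})$. Skipping the points outside the square does not increase the length. Now (1) gives $\frac34\beta_2\le\Lambda/(3h)=\frac38\Lambda$. ∎

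For clusters $C$ before $C'$ assigned to the same edge $AB$, put

$$J(C,C')=|LF'|+|AB|-|LB|-|AF'| .$$

By telescoping, the piece built in step 2 has length exactly

$$|AB|+(\text{length of the links})+\sum_{i=1}^m\big(|AF_i|+|L_iB|-|AB|\big)+\sum_{i=1}^{m-1}J(C_i,C_{i+1}).$$

We call the terms of the first sum *detours*. We split the second sum according to whether the two clusters lie on the same side or on opposite sides of the core strip. Taking expectations per unit length and subtracting the zigzag savings gives

$$\Lambda=\Lambda_{\rm core}+\Lambda_{\rm link}+\Lambda_{\rm det}+\Lambda_{\rm same}+\Lambda_{\rm opp}-\Lambda_{\rm zig}.\tag{2}$$

By symmetry, a shared strip contributes equally to its two neighbors. We may therefore count links, detours and same-side terms per shared strip.

## 3 Derivation of the upper bound

Intermediate decimals are carried to six places. The final estimate for each term of (2) is rounded to four places in the safe direction, which absorbs the accumulated rounding.

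### 3.1 Distribution of a cluster

The half-gaps in a shared strip are independent exponentials of mean 1, so successive clusters have independent, identically distributed shapes. The types have probabilities $p_1=e^{-0.65}$ and $p_2=1-p_1$, and the mean size of a cluster is $1+p_2e^{0.5}$. The centers therefore form a stationary process of intensity

$$\rho=\frac1{2(1+p_2e^{0.5})}\approx0.279640 .$$

By Campbell's formula, a sum over clusters has mean, per unit length, equal to $\rho$ times the mean for one typical cluster. Summing over the number of links gives, for $\theta\ge-2$,

$$\mathbb Ee^{-\theta u}=p_1+\frac{e^{-0.5}\,\phi_{0.65}(\theta)}{1-\phi_{0.5}(\theta)},\qquad \phi_a(\theta)=\int_0^ae^{-(1+\theta)v}\,dv .$$

Put $\omega_j=\mathbb E[e^{-u};\text{ type }j]$ and $\kappa=\omega_1+\omega_2$. The formula and its derivatives give

$$\begin{aligned}
&\omega_1=p_1\approx0.522046, &&\omega_2\approx0.322566, &&\kappa\approx0.844612,\\
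&\mathbb Eu\approx0.209707, &&\mathbb Eu^2\approx0.141736, &&\kappa':=\mathbb E[ue^{-u}]\approx0.113891,
\end{aligned}$$

and $\mathbb Ee^{2u}<2.103$.

### 3.2 The choice of side

Fix a typical cluster and one adjacent core strip, with candidate edge $AB$. The horizontal distances from the center to $A$ and $B$ are independent exponentials $Z,Z'$.

Write the distances of $F,L$ from the midline of this core strip as $h(\frac32-P_F)$ and $h(\frac32-P_L)$. Here $P_F=P_L$ for type 1, and the two are independent for type 2. Write the displacements of $A,B$ from the midline, measured toward the cluster, as $2hQ_A$ and $2hQ_B$. Let $2hR$ and $2hR'$ be the displacements of the endpoints of the other candidate edge from their midline, measured away from the cluster.

The cluster is assigned to $AB$ exactly when

$$\varepsilon:=\operatorname{sign}(P_F+P_L+Q_A+Q_B+R+R')=1 .$$

**Given the type, these height variables are independent of all abscissas.** We use this repeatedly.

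Let $\xi=Q_A+Q_B$ and $\sigma_j(\xi)=\mathbb E_j[\varepsilon\mid Q_A,Q_B]$, where $\mathbb E_j$ is conditional on type $j$. The functions $\sigma_j$ are odd and increasing. Convolving uniform densities gives

$$\sigma_1(\xi)=\xi-\tfrac16\xi^3,\qquad \sigma_2(\xi)=\tfrac43\xi-\tfrac23\xi^3+\tfrac14\xi^4\qquad(0\le\xi\le1).\tag{3}$$

The vertical distance between $L$ and $B$ is

$$D=h(\tfrac32-V),\qquad V=P_L+2Q_B .$$

We have $\mathbb EV^2=5/12$ and $\mathbb EV^4=91/240$. The following moments are polynomial integrals (Appendix 6.2).

| type $j$ | $\pi_j=\mathbb E_j[P_L\varepsilon]$ | $\chi_j=\mathbb E_j[Q_B\varepsilon]$ | $\mathbb E_j[V\varepsilon]$ | $\mathbb E_j[V^3\varepsilon]$ |
|---|---|---|---|---|
| 1 | 127/720 | 7/90 | 239/720 | 8317/26880 |
| 2 | 239/2520 | 239/2520 | 239/840 | 31/120 |

Changing the signs of all height variables changes the sign of $\varepsilon$. So $\varepsilon$ is uncorrelated with every even function of them.

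Next take clusters $C,C'$ of types $j,k$ on opposite sides of the core strip, with the same candidate edge $AB$. Let $\mathcal A$ be the event that both are assigned to $AB$. We measure $Q_A,Q_B$ toward $C$.

**Lemma 2.** *Given the types,*

$$\mathbb P(\mathcal A)=M_{jk}:=\tfrac14\big(1-\mathbb E[\sigma_j(\xi)\sigma_k(\xi)]\big),\qquad \mathbb E[(Q_A-Q_B)^2;\mathcal A]\le\tfrac1{24},$$

$$\mathbb E[P_L;\mathcal A]=\tfrac14\pi_j,\qquad \mathbb E[Q_B;\mathcal A]=\tfrac14(\chi_j-\chi_k).$$

**Proof.** We have $\mathbf 1_{\mathcal A}=(1+\varepsilon)(1+\varepsilon')/4$. The other candidate edges of $C$ and $C'$ lie in different core strips. So, given $Q_A,Q_B$, the signs $\varepsilon,\varepsilon'$ are independent, with means $\sigma_j(\xi)$ and $-\sigma_k(\xi)$.

By sign symmetry, only $1+\varepsilon\varepsilon'$ contributes to the mean of an even function, and only $\varepsilon+\varepsilon'$ to that of an odd one. It remains to note that $\sigma_j\sigma_k\ge0$, that $\mathbb E(Q_A-Q_B)^2=1/6$, and that $P_L$ is independent of $\varepsilon'$. ∎

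From (3),

$$M_{11}\approx0.213641,\qquad M_{12}\approx0.205580,\qquad M_{22}\approx0.195618 .$$

The averages $M_j=\sum_kp_kM_{jk}$ and $M=\sum_jp_jM_j$ are

$$M_1\approx0.209788,\qquad M_2\approx0.200819,\qquad M\approx0.205501 .$$

### 3.3 Numerical analysis

For $d\ge0$ and independent $Q,Q'$, define

$$f(d)=\mathbb E\,r(Z,d),\qquad g(d)=\mathbb E\,r(Z+Z',d),\qquad K(a)=\mathbb Ef(a|Q-Q'|).$$

Both $f$ and $g$ are convex. Scaling and integration by parts give

$$f(d)=d+\int_0^\infty\frac{e^{-ds}}{(1+s^2)^{3/2}}\,ds,\qquad g=2f-d\cdot f',\qquad g'=d\cdot(f-d).\tag{4}$$

The series in Appendix 6.1 yields the following values.

| $d$ | $h=8/9$ | $6/5$ | $2h$ | $4h$ |
|---|---|---|---|---|
| $f(d)$ | 1.456419 | 1.693743 | 2.174223 | 3.798613 |
| $d\cdot f'(d)$ | 0.647721 | 0.951072 | 1.534743 | |

It also gives

$$K(\tfrac43)\approx1.191602,\quad K(2h)\approx1.289743,\quad K(\tfrac83)\approx1.508190,\quad \mathbb Eg(2h|Q-Q'|)\approx2.169120 .$$

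**Lemma 3.** (a) *Let $\nu$ be a finite measure on $[0,\infty)$ whose moments $m_i=\int s^i\,d\nu$, $i=0,1,2$, are finite and positive. For every $d\ge0$,*

$$\int r(s,d)\,d\nu(s)\le\Big(m_0-\frac{m_1^2}{m_2}\Big)d+\frac{m_1^2}{m_2}\,r\Big(\frac{m_2}{m_1},d\Big).$$

(b) *Let $q$ be the quartic that agrees with $f(h(\frac32-v))$ in value at $v=\frac32$, and in value and slope at $v=\pm\frac12$. Then $f(h(\frac32-v))\le q(v)$ for $v\le\frac32$, and*

$$q(v)\approx1.801618-0.722933v+0.049801v^2+0.020515v^3+0.020047v^4 .$$

**Proof.** (a) The third derivative of $r(\cdot,d)$ is nonpositive on $(0,\infty)$. By the Hermite remainder formula, $r(\cdot,d)$ lies below the quadratic that agrees with it at $0$ and is tangent to it at $m_2/m_1$. The integral of this quadratic is the right side.

(b) By (4), $f^{(5)}<0$ on $(0,\infty)$. The remainder $f^{(5)}(\eta)\,d(d-h)^2(d-2h)^2/120$ is therefore nonpositive for $d\ge0$. The coefficients follow from $f(0)=1$ and the table. ∎

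## 4 Computation of improvement

### 4.1 Edges and links

Edges occur at rate 1, so

$$\Lambda_{\rm core}=K(2h)<1.2898 .\tag{5}$$

A link of horizontal length $t$ has mean length $c(t)=h\,c_0(t/h)$, where

$$c_0(t)=\int_0^12(1-v)\,r(t,v)\,dv=t^2\operatorname{arsinh}\frac1t+\frac{2t^3+(1-2t^2)\sqrt{1+t^2}}3 .$$

Every gap of length at most 1 is a link. A gap of length in $(1,1.3]$ is a link exactly when it follows the first point of a cluster. With $\varphi(t)=e^{-t/2}c(t)$, this gives

$$\Lambda_{\rm link}=\frac14\int_0^1\varphi+\frac\rho2\int_1^{1.3}\varphi .$$

We have $c\ge0$, $c'\le1$, $c''\ge0$, $c'''\le0$ and $c_0^{(4)}(t)=2t^{-2}(1+t^2)^{-3/2}>0$. Hence $\varphi^{(4)}\ge-\frac12$. Simpson's rule with step $\Delta$ therefore underestimates the integral by at most $\Delta^4/360$ per unit length.

| $t$ | 0 | 0.25 | 0.5 | 0.75 | 1 | 1.15 | 1.3 |
|---|---|---|---|---|---|---|---|
| $\varphi(t)$ | 0.296296 | 0.363202 | 0.472777 | 0.569451 | 0.643829 | 0.677656 | 0.703997 |

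The two integrals are at most $0.46804$ and $0.20293$. Thus

$$\Lambda_{\rm link}<0.1454 .\tag{6}$$

### 4.2 Detours

A cluster chooses a given side with indicator $(1+\varepsilon)/2$, and its two ends play symmetric roles. Also $|AB|$ is an even function of the heights. Summing over the two sides gives

$$\Lambda_{\rm det}=\rho\Big(2\,\mathbb E[(1+\varepsilon)\,r(Z-u,D)]-\mathbb Eg(2h|Q-Q'|)\Big).$$

We split the first expectation according to the sign of $Z-u$.

On $\{Z>u\}$, the excess $Z-u$ is again exponential. By Lemma 3(b) and the moments of $V$, this event contributes at most

$$\sum_j\omega_j\,\mathbb E_j[(1+\varepsilon)q(V)]\approx1.596344\,\omega_1+1.629578\,\omega_2\approx1.359012 .$$

The event $\{Z<u\}$ forces type 2. On it, $s=u-Z$ has moments

$$m_0=1-\kappa,\qquad m_1=\mathbb Eu-m_0,\qquad m_2=\mathbb Eu^2-2m_1 .$$

These give $w=m_1^2/m_2\approx0.08914$ and $s_0=m_2/m_1\approx0.60934$.

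Under the probability weight $1+\varepsilon$, for type 2, the first two moments of $D$ are

$$h\big(\tfrac32-\tfrac{239}{840}\big)\approx1.080423,\qquad h^2\big(\tfrac94-\tfrac{239}{280}+\tfrac5{12}\big)\approx1.432569 .$$

Lemma 3(a), applied to this law, bounds the mean of $r(s_0,D)$ by $1.30188$. Applied to $s$, it then bounds the contribution of $\{Z<u\}$ by

$$1.080423\,(m_0-w)+1.30188\,w\approx0.187626 .$$

The two contributions sum to less than $1.54665$. Hence

$$\Lambda_{\rm det}<\rho\,(3.09330-2.16911)<0.2585 .\tag{7}$$

### 4.3 Clusters that share an edge

**Lemma 4.** *Let $C$ precede $C'$ among the clusters assigned to $AB$.*

(a) *If they lie on the same side and $s=x_{F'}-x_L$, then $J(C,C')\le(y_L-y_{F'})^2/(2s)$.*

(b) *If they lie on opposite sides, then $J(C,C')\ge-2(x_L-x_B)_+-2(x_A-x_{F'})_+$.*

**Proof.** (a) Here $x_A\le x_L<x_{F'}\le x_B$, so the horizontal lengths of the four segments in $J$ cancel. We may thus replace each length $r(x,y)$ by $\psi(x,y)=r(x,y)-x$. This function decreases in $x$ and increases in $|y|$.

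Both clusters lie beyond the same boundary of the core strip. So one of $LB$ and $AF'$ has vertical length at least that of $AB$. Its horizontal length is at most that of $AB$, so its $\psi$ is at least that of $AB$. Therefore $J\le\psi(s,y_L-y_{F'})\le(y_L-y_{F'})^2/(2s)$.

(b) We always have $x_L\ge x_A$ and $x_{F'}\le x_B$. If both abscissas lie in $[x_A,x_B]$, the segments $LF'$ and $AB$ meet, and the triangle inequality gives $J\ge0$. Otherwise, move $L$ and $F'$ horizontally into this range. Each move changes $J$ by at most twice its length. ∎

**Same side.** The bound in Lemma 4(a) is nonnegative, so we may sum it over all pairs from one shared strip that have a common edge. A common edge requires that the core strip chosen by $C$ has no point between the two centers. The choice is independent of the core abscissas. Given the shared strip, this event thus has probability $e^{-(u+s+u')}$.

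After a cluster of type $j$ there is an empty interval of length $\tau_j$, where $\tau_1=1.3$ and $\tau_2=1$. Beyond it the points are Poisson of rate $\frac12$, so first points of clusters have intensity at most $\frac12$. The half-width $u'$ of such a cluster is independent of everything to its left. Finally, $\mathbb E(y_L-y_{F'})^2=h^2/6$. Hence

$$\Lambda_{\rm same}\le\frac{\rho\kappa h^2}{24}\sum_j\omega_j\int_{\tau_j}^\infty\frac{e^{-s}}s\,ds<0.0012 ,\tag{8}$$

the two integrals being $0.135451$ and $0.219384$.

**Opposite sides.** We extend the sum from consecutive pairs to all opposite pairs with a common edge. If such a pair is not consecutive, some cluster between them shares a strip with one of them. Their centers are then more than 1 apart, and Lemma 4(b) controls the added term.

Opposite pairs with centers at distance $t$ have intensity $2\rho^2\,dt$, since the two shared strips are independent. They have the same candidate edge with probability $e^{-t}$. In that case $A$ and $B$ lie at independent exponential distances $Z,Z'$ outside the two centers. Regarding $t$ as a further independent exponential of mean 1, we obtain

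$$\Lambda_{\rm opp}\le2\rho^2\,(T_1+T_2-2T_3+T_4),$$

where

$$\begin{aligned}
T_1&=\mathbb E[r(t-u-u',\,h(3-P_L-P_{F'}));\mathcal A],\\
T_2&=\mathbb E[r(t+Z+Z',\,2h(Q_A-Q_B));\mathcal A],\\
T_3&=\mathbb E[r(t+Z'-u,\,D);\mathcal A],\\
T_4&=4\,\mathbb E[(u-t-Z')_+;\mathcal A,\ t>1].
\end{aligned}$$

Here we used that $|LB|$ and $|AF'|$ have the same mean on $\mathcal A$, as do the two terms in Lemma 4(b).

*The term $T_1$.* Put $v=u+u'$, $S=P_L+P_{F'}$ and $d=h(3-S)\in[2h,4h]$. Use the lack of memory of $t$ on $\{t>v\}$, and $r(s,d)\le d+s^2/(4h)$ on $\{t<v\}$. The mean over $t$ of $r(t-v,d)$ is then at most

$$e^{-v}f(d)+(1-e^{-v})\,d+\frac{v^2-2v+2-2e^{-v}}{4h}.$$

By convexity, $f(d)\le\frac{1+S}2f(2h)+\frac{1-S}2f(4h)$. Lemma 2 gives

$$\begin{aligned}
M^*&:=\mathbb E[e^{-v};\mathcal A]=\textstyle\sum_{j,k}\omega_j\omega_kM_{jk}\approx0.147815,\\
N^*&:=\mathbb E[Se^{-v};\mathcal A]=\tfrac\kappa2\textstyle\sum_j\omega_j\pi_j\approx0.051807,\\
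N&:=\mathbb E[S;\mathcal A]=\tfrac12\textstyle\sum_jp_j\pi_j\approx0.068706 .
\end{aligned}$$

Since $u=0$ for type 1,

$$\mathbb E[v^2-2v+2-2e^{-v};\mathcal A]=(2\mathbb Eu^2-4\mathbb Eu)M_2+2(\mathbb Eu)^2M_{22}+2(M-M^*)<0.02106 .$$

Therefore

$$T_1\le\frac{M^*+N^*}2f(2h)+\frac{M^*-N^*}2f(4h)+h\big(3(M-M^*)-(N-N^*)\big)+\frac{0.02106}{4h}<0.54410 .$$

*The term $T_2$.* Use $r(x,y)\le x+y^2/(2x)$ and $\mathbb E(t+Z+Z')^{-1}=\frac12$. By Lemma 2,

$$T_2\le3M+\frac{h^2}{24}<0.64943 .$$

*The term $T_3$.* Given $u$, the variable $t+Z'-u$ has density $(x+u)e^{-x-u}$ at $x>0$. Where it is negative we use $r\ge D$. So the mean over $t$ and $Z'$ is at least

$$e^{-u}g(D)+ue^{-u}f(D)+\big(1-(1+u)e^{-u}\big)D .$$

By Lemma 2, the mean of $D\mathbf 1_{\mathcal A}$, given that $C$ has type $j$, is

$$D_j=h\Big(\tfrac32M_j-\tfrac14\big(\pi_j+2\chi_j-2\textstyle\sum_kp_k\chi_k\big)\Big).$$

Thus $D_1\approx0.244145$ and $D_2\approx0.242724$.

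The convex functions $f$ and $g$ lie above their tangents $a_0+a_1d$ and $b_0+b_1d$ at $d=6/5$. By (4) and the table,

$$a_0\approx0.742671,\quad a_1\approx0.792560,\quad b_0\approx1.725424,\quad b_1\approx0.592492 .$$

Hence

$$T_3\ge\sum_j\omega_j(b_0M_j+b_1D_j)+\kappa'(a_0M_2+a_1D_2)+(1-\kappa-\kappa')D_2>0.47160 .$$

*The term $T_4$.* Since $M_{jk}\le\frac14$ and $x_+\le\frac12e^{2x-1}$,

$$T_4\le\frac{e^{-4}}{18}\,\mathbb Ee^{2u}<0.00215 .$$

Together these give

$$\Lambda_{\rm opp}<2\rho^2\cdot0.25248<0.0395 .\tag{9}$$

### 4.4 Zigzags

Edges cross the midline independently, each with probability $\frac12$. An edge starts a triple if it and the next two edges cross, and the number of crossing edges immediately before it is divisible by 3. Triples therefore occur at rate $\frac18\cdot\frac47=\frac1{14}$.

The selection depends only on which half of the strip contains each point. So the three gaps $z_1,z_2,z_3$ of a triple are independent exponentials, and its four heights are independent and uniform in alternating halves.

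**Lemma 5.** *Given the core strip, a triple of horizontal length $T=z_1+z_2+z_3$ receives no cluster with probability at least $e^{-T/2}$.*

**Proof.** Condition also on the abscissas in all other strips. For each adjacent cluster with center in the range of the triple, the event $\varepsilon=-1$ is decreasing in the independent variables $P$ and $R$ of Section 3.2. Its probability is $(1-\sigma_j(\xi))/2$ on the upper side and $(1+\sigma_j(\xi))/2$ on the lower side, where $\xi$ belongs to its candidate edge and is measured upward.

Harris's inequality [7] says that decreasing events of independent variables are positively correlated. So all these events hold with probability at least the product of their probabilities.

Now average over the abscissas, using Jensen's inequality for the exponential and Campbell's formula. A crossing edge has $|\xi|\le\frac12$, so the result is at least

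$$\exp\Big(-\rho T\sum_jp_j\log\frac4{1-\sigma_j(1/2)^2}\Big).$$

The two logarithms are less than $1.65$ and $1.84$, and $\rho\,(1.65p_1+1.84p_2)<\frac12$. ∎

Let $y_0,\dots,y_3$ be the heights in the triple. By the triangle inequality, the zigzag saves at least

$$r(z_1,y_1-y_0)-r(z_1,y_2-y_0)+r(z_3,y_3-y_2)-r(z_3,y_3-y_1)-2z_2 .$$

By Lemma 5, the mean saving is at least the mean of the positive part of this expression, weighted by $e^{-T/2}$.

Multiply all lengths by $3/2$. The weighted gaps become exponentials of mean 1 again, a factor $(2/3)^4$ appears, and each half of the strip has height $4/3$. Over a gap $Z$, the mean length of a segment is then $K(\frac43)$ within one half and $2K(\frac83)-K(\frac43)$ between opposite halves.

Given the rescaled middle gap $t$, the expression therefore has mean $2(\delta-t)$, where

$$\delta=2K(\tfrac83)-2K(\tfrac43)>0.6331 .$$

Keeping only $t<\delta$, we obtain

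$$\Lambda_{\rm zig}\ge\frac1{14}\Big(\frac23\Big)^4\cdot2\,(\delta-1+e^{-\delta})>0.0046 .\tag{10}$$

### 4.5 Computational result

Substituting (5)–(10) into (2) gives

$$\Lambda<1.2898+0.1454+0.2585+0.0012+0.0395-0.0046=1.7298 .\tag{11}$$

## 5 Conclusion and future work

Lemma 1 and (11) prove our main result.

**Theorem 2.** $\beta_2<0.8649<0.865$.

We do not claim that the strip heights or the thresholds in Definition 1 are optimal. Two further savings were left unused. The terms $J$ for clusters on the same side are often negative, and zigzags can also help next to an inserted cluster.

The simulations in [5, 10] suggest that reordering long blocks can reach about $0.85$, but this has not been proved. It would be natural to combine such reordering in the core strips with the shared strips used here.

## References

[1] M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

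[2] D. L. Applegate, R. E. Bixby, V. Chvátal and W. J. Cook. *The Traveling Salesman Problem: A Computational Study*. Princeton University Press, 2006.

[3] J. Beardwood, J. H. Halton and J. M. Hammersley. The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55 (1959), 299–327.

[4] Z. Dong and J. Cao. New bounds for the Euclidean TSP constant. arXiv:2610.02809, 2026.

[5] J. Gaudio and C. K. Guan. An improved upper bound for the Euclidean TSP constant using band crossovers. arXiv:2602.11250, 2026.

[6] J. Gaudio and P. Jaillet. An improved lower bound for the traveling salesman constant. *Oper. Res. Lett.* 48 (2020), 67–70.

[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960), 13–20.

[8] J. M. Steele. *Probability Theory and Combinatorial Optimization*. SIAM, 1997.

[9] S. Steinerberger. New bounds for the traveling salesman constant. *Adv. in Appl. Probab.* 47 (2015), 27–36.

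[10] J. Yu and J. G. Carlsson. A new upper bound of the Euclidean TSP constant. Preprint, Optimization Online, 2023. Journal version: *INFORMS J. Comput.*, doi:10.1287/ijoc.2024.0538.

## 6 Appendix

### 6.1 The series for $f$

In terms of the Struve and Bessel functions, $f(d)=\frac{\pi d}2\big(\mathbf H_1(d)-Y_1(d)\big)$ [1, 12.1.8]. Their expansions [1, 12.1.3 and 9.1.11] give

$$f(d)=1+\sum_{k\ge0}(-1)^k\left[\frac{2(d/2)^{2k+2}}{k!\,(k+1)!}\Big(\frac{H_k+H_{k+1}}2-\gamma-\log\frac d2\Big)+\frac{d^{2k+3}}{(2k+1)!!\,(2k+3)!!}\right].$$

Here $H_k$ is the $k$th harmonic number and $\gamma$ is Euler's constant.

Termwise differentiation gives $d\cdot f'$ and $g$. The averages over $U=|Q-Q'|$ are also taken termwise, using

$$\mathbb EU^m=\frac2{(m+1)(m+2)},\qquad \mathbb E[-U^m\log U]=\frac2{(m+1)^2}-\frac2{(m+2)^2}.$$

The terms with $k\ge10$ contribute less than $10^{-7}$ to each value of $f$, $d\cdot f'$, $K$ and $\mathbb Eg$ listed in Section 3.3.

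### 6.2 The moments of the side rule

The variable $|\xi|$ has the same law as $U$. So (3) gives

$$\mathbb E\sigma_1^2=\frac{733}{5040},\qquad \mathbb E\sigma_1\sigma_2=\frac{199}{1120},\qquad \mathbb E\sigma_2^2=\frac{3289}{15120},$$

as well as the values $\chi_j=\frac12\mathbb E[\xi\sigma_j(\xi)]$. Write $P=P_L$ and $Q=Q_B$.

For type 2, the six variables in $\varepsilon$ are exchangeable, so $\pi_2=\chi_2$. With $\zeta=P+Q$, we have $\mathbb E_2[\varepsilon\mid P,Q]=\sigma_2(\zeta)$ and

$$\mathbb E[V^3\mid\zeta]=\tfrac18\big(27\zeta^3+3\zeta(1-|\zeta|)^2\big).$$

Integrating gives $\mathbb E_2[V^3\varepsilon]=31/120$.

For type 1, $\mathbb E_1[\varepsilon\mid P,Q]=\sigma_0(2P+Q)$, where $\sigma_0$ is odd and

$$\sigma_0(s)=\tfrac32s-\tfrac23s^3\quad(0\le s\le\tfrac12),\qquad \sigma_0(s)=1-\tfrac13(\tfrac32-s)^3\quad(\tfrac12\le s\le\tfrac32).$$

Integration over $(P,Q)$ gives $\pi_1=127/720$ and

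$$\mathbb E_1[P^3\varepsilon]=\frac{227}{8960},\quad \mathbb E_1[P^2Q\varepsilon]=\frac{173}{40320},\quad \mathbb E_1[PQ^2\varepsilon]=\frac{139}{10080},\quad \mathbb E_1[Q^3\varepsilon]=\frac{13}{1120}.$$

Adding these with weights $1,6,12,8$ gives $\mathbb E_1[V^3\varepsilon]=8317/26880$.
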